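# Non-Convex Finite-Sum Optimization with One Gradient per Random Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the search for an $\varepsilon$-stationary point of an average of $n$ smooth non-convex functions. In each round, one component arrives uniformly at random, and the learner sees its index and its gradient at a single point. Optimal variance-reduced methods cannot be run in this model, because they evaluate each sampled component twice. The best rates we know of are those of SAGA, $n^{2/3}\varepsilon^{-2}$, and of SGD, $\sigma^2\varepsilon^{-4}$, where $\sigma^2$ is the gradient variance. We show that, up to logarithmic factors, the optimal number of rounds is
$$\min\{\sigma^2/\varepsilon^2,\ n\}+\min\{\sigma^2/\varepsilon^2,\ \sqrt n\}\;L\Delta/\varepsilon^2 ,$$
where $L$ is the smoothness constant and $\Delta$ the initial gap. This holds whether the index is shown before or after the point is chosen. In particular, the $\sqrt n$ rate of two-point methods is attainable with one gradient per sample. The algorithm combines the chance repetitions of an index over all time lags. The lower bound shows that SGD is essentially optimal as long as $\sigma^2/\varepsilon^2\le\sqrt n$.

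## 1 Introduction

Many learning tasks amount to minimizing an average $F=\frac1n\sum_{i=1}^n f_i$ of losses attached to users, devices or data points. The theory of such problems usually lets the learner call any component at will. In a deployed system, the components often arrive on their own: a user connects, returns one gradient and leaves. The learner knows who came, but cannot decide who comes next.

This restriction matters for variance reduction. For non-convex losses, the methods of [6, 8, 15] find an $\varepsilon$-stationary point with about $n+\sqrt n\,\varepsilon^{-2}$ gradients. They all rely on differences $\nabla f_i(x)-\nabla f_i(x')$ for one component at two nearby points. When components arrive at random, a given one returns after about $n$ rounds, and by then the iterate has moved far away. SAGA [5] works with such stale gradients, and its non-convex guarantee is $n+n^{2/3}\varepsilon^{-2}$ [12].

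It is therefore natural to ask whether the second evaluation is needed. Arjevani et al. [1] raise this question for general stochastic oracles. In this work we answer it for finite sums, for every $n$ and every level of gradient variance. The answer has two parts.

First, $n^{2/3}$ can be replaced by $\sqrt{n\ln n}$. Any given component returns rarely, but a window of $\tau$ rounds contains about $\tau^2/n$ repeated indices. Each repetition measures a change of gradient with squared error proportional to $\tau^2$. The two factors cancel, so the change over a window can be estimated equally well at every time scale. Adding up the scales costs one logarithm.

Second, one-point methods gain less than two-point methods from a small variance. If $\sigma^2/\varepsilon^2\le\sqrt n$, no algorithm improves on SGD by more than logarithmic factors. The ratio between the two complexities can reach $n^{1/4}$, again up to logarithms.

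**Related work.** Recursive gradient estimators were introduced in [10], and the $\sqrt n$ rate was obtained in [6, 15] and [8]. For a learner who chooses the indices, this rate is optimal under mean-squared smoothness [6, 14] and also under individual smoothness [11]. The lower bounds of [1] allow several evaluations per sample, so they do not distinguish one evaluation from two. One-point methods can beat SGD if the Hessian is Lipschitz [4], which we do not assume. Arjevani et al. [2] study a different restriction for convex sums: the index is hidden, but several evaluations are allowed. To our knowledge, no rate better than those of SAGA and SGD has been proved in our model.

Our algorithm uses the normalized steps of [6] and the gradient table of [5]. Its weights form a unit flow of logarithmic energy, a classical device in the study of electrical networks [9]. Our hard instance is a chain of gated links in the manner of [1, 3]. It differs from those chains in passing every link through the same few coordinates, where noise is added at all spatial scales.

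Section 2 defines the model and states the complexity. Section 3 describes the algorithm. The upper bound is proved in Appendix A and the lower bound in Appendices B and C.

## 2 The complexity of passive finite-sum optimization

### 2.1 Mathematical framework

An instance consists of $n\ge2$ functions $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradients, whose average $F$ satisfies
$$F(0)-\inf F\le\Delta,\qquad \frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2\quad\text{for all }x .$$
The value $\sigma=\infty$ is allowed and gives the usual finite-sum problem. The learner may be randomized and knows $n,L,\Delta,\sigma$ and $\varepsilon$. It must output a point $\hat x$ with $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $2/3$. We write
$$K=\frac{L\Delta}{\varepsilon^2},\qquad S=\frac{\sigma^2}{\varepsilon^2}.$$

**Modes of interaction.** Figure 1 lists the protocols, which we name after the corresponding bandit protocols of [13]. In the two *passive* modes, the indices $I_t$ are independent and uniform on $[n]$. The oracle returns gradients only.

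| Active mode | Proportional mode (passive) | Agnostic mode (passive) |
|---|---|---|
| 1. Pick $I_t$ and $x_t$ | 1. See $I_t$ | 1. Pick $x_t$ |
| 2. See $\nabla f_{I_t}(x_t)$ | 2. Pick $x_t$ | 2. See $I_t$ |
| | 3. See $\nabla f_{I_t}(x_t)$ | 3. See $\nabla f_{I_t}(x_t)$ |

*Figure 1: One query in each mode.*

For each mode, $N^\star$ denotes the smallest number of queries with which some algorithm succeeds on all instances, in all dimensions. Each mode can simulate the one to its right, so
$$N^\star_{\rm active}\le N^\star_{\rm prop}\le N^\star_{\rm agnostic}.$$

### 2.2 General form of the complexity

**Theorem 1.** *There are absolute constants $c,C,K_0>0$ such that, for all $n\ge2$, $S\in[1,\infty]$ and $K\ge K_0$,*
$$N^\star_{\rm agnostic}\le C\Big(\min\{S,n\}\ln n+K\min\{S,\sqrt{n\ln n}\}\Big),\tag{1}$$
$$N^\star_{\rm prop}\ge c\Big(\min\{S,n\}+\frac{K\min\{S,\sqrt n\}}{\ln^7(nK)}\Big).\tag{2}$$

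Both passive modes thus have complexity $\min\{S,n\}+K\min\{S,\sqrt n\}$ up to logarithmic factors. Seeing the index before choosing the point brings no polynomial advantage.

### 2.3 Influence of the mode of interaction

An active learner needs $O\big(\min\{S,n\}+K\sqrt{\min\{S,n\}}\big)$ queries [6, 8]. Table 1 compares the coefficients of $K$.

| | $S\le\sqrt n$ | $\sqrt n\le S\le n$ | $S\ge n$ |
|---|---|---|---|
| Active, upper bound [6, 8] | $\sqrt S$ | $\sqrt S$ | $\sqrt n$ |
| Passive, SGD or SAGA [7, 12] | $S$ | $\min\{S,n^{2/3}\}$ | $n^{2/3}$ |
| **Passive, optimal (Theorem 1)** | $S$ | $\sqrt n$ | $\sqrt n$ |

*Table 1: Coefficient of $L\Delta/\varepsilon^2$, omitting logarithms.*

Without a variance bound, control over the indices is worth at most a factor $O(\sqrt{\ln n})$ in the leading term, by (1) and the lower bound of [11]. With a variance bound it can be worth a polynomial factor, and the gap in Table 1 is widest at $S=\sqrt n$.

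Taking $n=\lceil S^2\rceil+1$ in (2) gives a lower bound of order $\sigma^2L\Delta\varepsilon^{-4}/\ln^7(SK)$ for general one-point stochastic gradient oracles with smooth samples. This is the gradient-only form of the question in [1], whose oracle also returns the exact value of $F$. We claim no priority for this limiting case. Our contribution is the dependence on $n$.

## 3 Algorithm

The algorithm runs in the agnostic mode. It proceeds in epochs of $m\le n$ steps, each of length at most $\eta$. Within an epoch the iterates are $x_0,\dots,x_m$, and $x_m$ starts the next epoch.

**The sampling rule.** There are two kinds of queries.

- *Deposits.* At each $x_s$ with $0\le s<m$, make a Poisson number of queries with mean $\lambda_s$, where $\lambda_0=m$ and $\lambda_s=1$ for $s\ge1$. Give each query an independent *mark*, equal to $j\ge1$ with probability $2^{-j}$, and store its gradient. Let $C_s(i,j)$ be the number of deposits at $x_s$ with index $i$ and mark $j$.
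- *Recalls.* At each $x_r$ with $1\le r<m$, make one further query. Let $I_r$ be its index and let $J_r=\#\{r'\le r: I_{r'}=I_r\}$.

The recall at $x_r$ is matched with the earlier deposits that have index $I_r$ and mark $J_r$. A deposit has no influence on the iterates until it is matched, and each pair (index, mark) is inspected at most once in an epoch. This keeps the matches unbiased although the trajectory is adaptive.

**The estimator.** For $0\le s<r<m$, set
$$Y_{r,s}=\frac{n\,2^{J_r}}{\lambda_s}\,C_s(I_r,J_r)\,\big(\nabla f_{I_r}(x_r)-\nabla f_{I_r}(x_s)\big).$$
This vector is computable, because both gradients have been observed whenever the count is nonzero. For $1\le t<m$, define
$$D_t=\sum_{0\le s<r\le t}\theta_{t,s}\,Y_{r,s},\qquad \theta_{t,0}=\frac1t,\qquad \theta_{t,s}=\frac1{(t-s)(t-s+1)}\quad(s\ge1).$$

Let $\mathcal G_0$ be the information available before the first deposit of the epoch. Let $\mathcal G_r$ add the variables $I_{r'}$ and $C_s(I_{r'},J_{r'})$ for all $s<r'\le r$.

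**Proposition 2.** *Suppose that $x_0$ is $\mathcal G_0$-measurable, that each $x_r$ is $\mathcal G_{r-1}$-measurable, and that $\|x_r-x_{r-1}\|\le\eta$. Then, for $1\le t<m$,*
$$\mathbb E\big\|D_t-\big(\nabla F(x_t)-\nabla F(x_0)\big)\big\|^2\le VL^2\eta^2,\qquad V=n\,(10+2\ln n).$$

For comparison, the two-point estimator of [10, 6] with one sample per step has the error bound $nL^2\eta^2$ after $n$ steps.

**The initial gradient.** Before making any deposit, each epoch computes an estimate $v_0$ of $\nabla F(x_0)$ from separate queries.

- If $S\le n$, take $m=\lceil S\rceil$ and let $v_0$ be the average of $10^4m$ gradients at $x_0$.
- If $S>n$, take $m=n$ and keep a table $g_1,\dots,g_n$. Fill it once by querying the origin until every index has appeared. In each epoch, make $n$ queries at $x_0$, with indices $i_1,\dots,i_n$, and set
$$v_0=\frac1n\sum_{i=1}^ng_i+\frac1n\sum_{a=1}^n\big(\nabla f_{i_a}(x_0)-g_{i_a}\big).$$
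Then replace each $g_{i_a}$ by $\nabla f_{i_a}(x_0)$.

**The recommendation.** Put $v_t=v_0+D_t$ and $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with no move if $v_t=0$. Use
$$\eta=\frac{\varepsilon}{100L\sqrt V},\qquad R=\Big\lceil\frac{20\Delta}{\eta\varepsilon}\Big\rceil .$$
After $R$ steps in total, output one of the $R$ points from which a step was taken, chosen uniformly.

**Theorem 3.** *The output satisfies $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon/10$. The expected number of queries is $O\big(\min\{S,n\}\ln n+K\sqrt{n\ln n}\big)$.*

Both statements are proved in Appendix A.

## 4 Conclusion

We determined, up to logarithmic factors, the complexity of finding stationary points of a finite sum from one gradient per randomly arriving component. The rate is that of SGD until $\sigma^2/\varepsilon^2$ reaches $\sqrt n$. Beyond that point, chance repetitions of the indices hold the leading term at $\sqrt n\,L\Delta/\varepsilon^2$. We do not know whether the factor $\sqrt{\ln n}$ in (1) is necessary. Our lower bound also leaves open the case of oracles that return the exact value of $F$.

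## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[2] Y. Arjevani, A. Daniely, S. Jegelka and H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[4] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[5] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[6] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

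[7] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

[8] Z. Li, H. Bao, X. Zhang and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

[9] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[10] L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[11] Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[12] S. J. Reddi, S. Sra, B. Póczos and A. Smola. Fast incremental method for smooth nonconvex optimization. *IEEE CDC*, 2016.

[13] Y. Russac, C. Katsimerou, D. Bohle, O. Cappé, A. Garivier and W. M. Koolen. A/B/n testing with control in the presence of subpopulations. *NeurIPS*, 2021.

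[14] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

[15] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Upper bound

### A.1 Proof of Proposition 2

Fix $t$ and write $D_t=\sum_{r=1}^tZ_r$, where $Z_r=\sum_{s<r}\theta_{t,s}Y_{r,s}$ is $\mathcal G_r$-measurable.

By Poisson splitting, the counts $C_s(i,j)$ are independent Poisson variables with means $\lambda_s2^{-j}/n$. They are independent of $\mathcal G_0$ and of the recall indices. The pair $(I_r,J_r)$ differs from all earlier pairs. Hence, given $\mathcal G_{r-1}$ and $I_r$, the counts $C_s(I_r,J_r)$ for $s<r$ are still independent Poisson variables with these means.

**Mean.** The weights telescope: $\sum_{s<u}\theta_{t,s}=1/(t-u+1)$ for $1\le u\le t$. Therefore
$$\mu_{r,i}:=\mathbb E[Z_r\mid\mathcal G_{r-1},I_r=i]=\sum_{s<r}\theta_{t,s}\big(\nabla f_i(x_r)-\nabla f_i(x_s)\big)=\sum_{u=1}^r\frac{\nabla f_i(x_u)-\nabla f_i(x_{u-1})}{t-u+1}.$$
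Average over $i$ and sum over $r\le t$. The $u$-th increment occurs $t-u+1$ times, so
$$\sum_{r=1}^t\mathbb E[Z_r\mid\mathcal G_{r-1}]=\nabla F(x_t)-\nabla F(x_0).$$

**Variance.** The error of $D_t$ is thus a sum of martingale differences, and its second moment is at most $\sum_r\mathbb E\|Z_r\|^2$. The variance of a Poisson variable equals its mean, and $\|\nabla f_i(x_r)-\nabla f_i(x_s)\|\le L\eta(r-s)$. This gives
$$\mathbb E\|Z_r\|^2\le\mathbb E\|\mu_{r,I_r}\|^2+nL^2\eta^2\,\mathbb E\big[2^{J_r}\big]\sum_{s<r}\frac{\theta_{t,s}^2(r-s)^2}{\lambda_s}.$$

For the first term,
$$\sum_{r=1}^t\|\mu_{r,I_r}\|^2\le L^2\eta^2\sum_{a=1}^t\Big(\sum_{j=a}^t\frac1j\Big)^2=L^2\eta^2\sum_{j,j'\le t}\frac1{\max\{j,j'\}}\le2nL^2\eta^2 .$$

For the second term, $\mathbb E[2^{J_r}]=2(1+1/n)^{r-1}\le6$. The terms with $s=0$ add up to $\sum_{r\le t}r^2/(t^2m)\le1$. For $s\ge1$ and $j=t-s$,
$$\sum_{r=s+1}^t\theta_{t,s}^2(r-s)^2=\frac{2j+1}{6j(j+1)}\le\frac1{3j}.$$
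The total is at most $L^2\eta^2\big(2n+6n(1+\tfrac{1+\ln n}3)\big)=VL^2\eta^2$. ∎

### A.2 Proof of Theorem 3 and of the bound (1)

We first show that $\mathbb E\|v_0-\nabla F(x_0)\|\le\varepsilon/100$ in every epoch. If $S\le n$, the error is at most $\sigma/(100\sqrt m)\le\varepsilon/100$.

If $S>n$, then $v_0$ is conditionally unbiased, with variance at most $n^{-2}\sum_i\|\nabla f_i(x_0)-g_i\|^2$. An entry last refreshed $a$ epochs ago satisfies $\|\nabla f_i(x_0)-g_i\|\le L\eta na$. Each epoch refreshes it independently with probability at least $p=1-1/e$, so $\mathbb E[a^2]\le(2-p)/p^2\le4$. The mean squared error is at most $4nL^2\eta^2\le(\varepsilon/100)^2$.

The iterates of the algorithm satisfy the hypotheses of Proposition 2. Hence the error $e_t=v_t-\nabla F(x_t)$ has $\mathbb E\|e_t\|\le\varepsilon/50$ at every step. Smoothness gives
$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|e_t\|+L\eta^2/2 ,$$
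and this also holds when $v_t=0$. Summing over the $R$ steps,
$$\mathbb E\|\nabla F(\hat x)\|\le\frac\Delta{\eta R}+\frac\varepsilon{25}+\frac{L\eta}2\le\frac\varepsilon{20}+\frac\varepsilon{25}+\frac\varepsilon{200}<\frac\varepsilon{10}.$$

There are $\lceil R/m\rceil$ epochs, each with $O(m)$ queries in expectation, and $R=O(K\sqrt{n\ln n})$. Filling the table is needed only if $S>n$, and takes at most $n(1+\ln n)$ queries in expectation. This proves Theorem 3.

Now stop the algorithm once it has used ten times this bound on its expected cost. By Markov's inequality, applied to the cost and to the gradient norm, it succeeds with probability at least $4/5$.

Finally, SGD runs in the agnostic mode and attains $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2/3$ with $O(K+SK)$ queries [7]. Using SGD when $S\le\sqrt{n\ln n}$, and our algorithm otherwise, gives (1). ∎

## B The hard instance

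We work in normalized units and rescale in Section B.2. All implicit constants are absolute.

Let $c_0$ be a small constant and $C_0$ a large one. Let $T$ be the largest even integer at most $c_0K$, and take $K_0$ large enough that $T\ge10$. Let $H=4^{\ell^\star}$ be the largest integer power of $4$ at most $c_0\min\{S,\sqrt n\}$. Put
$$k=\lceil C_0\ln(nK)\rceil,\qquad M=\lfloor H/k^7\rfloor .$$
We assume $M\ge1$, which implies $2\le\ell^\star\le k$. The other case is treated in Section C.3.

### B.1 The chain

Fix $C^\infty$ functions of one variable with the following properties.

- $\varphi$ is odd and nondecreasing, with $|\varphi|\le1$. It equals the identity on $[-\frac12,\frac12]$ and is constant on $[1,\infty)$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,0.2]$ and equals $1$ on $[0.3,\infty)$. We set $\tilde\Psi(a)=\Psi(a-0.1)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.
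- $p$ is nonnegative, vanishes outside $(-1,1)$ and satisfies $\sum_{t\in\mathbb Z}p(h-t)=1$ for all $h$.

Put $\chi_t(h)=\chi(h-t)$. Put $p_t(h)=p(h-t)$ for $t\ge1$ and $p_0(h)=\sum_{t\le0}p(h-t)$, and let $P_t(h)=\int_0^hp_t$.

A point consists of a *pointer* $h\in\mathbb R$, three *registers* $y^{(0)},y^{(1)},y^{(2)}\in\mathbb R^k$, and $T$ *memories* $x^{(1)},\dots,x^{(T)}\in\mathbb R^k$. We write $z=(h,y)\in\mathbb R^{3k+1}$. For $a,b\in\mathbb R^k$, let
$$\rho(a,b)=\frac1k\sum_{j=1}^ka_j\,\varphi(\sqrt k\,b_j).$$
As a function of $b$, its value, gradient and Hessian have norm $O(\|a\|_\infty)$.

Draw independent uniform *keys* $s_1,\dots,s_T\in\{\pm1\}^k$, and set
$$u_t=\rho(s_t,x^{(t)}),\qquad w_t=\rho(s_t,y^{(t\bmod3)}),\qquad u_0=w_0=1 .$$
With $\Gamma(a,b)=\Psi(a)(1+b)+\Psi(b)(1+a)$, define
$$G=\frac{\|x\|^2+\|y\|^2}2+Bh-2B\sum_{t=0}^TP_t(h)\tilde\Psi(u_t)-\sum_{t=1}^T\Big[\chi_t\,\Gamma(u_t,w_t)+\chi_{t-1}\chi_t\,\Gamma(w_{t-1},w_t)\Big].$$
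Near any point, only $O(1)$ terms of the last sum are nonzero. We choose the absolute constant $B$ so that the derivative of this sum in $h$ is at most $B-1$ in absolute value.

Informally, the pointer is pushed forward over memories that hold their key and backward over the others. A new key must enter a register before it can be copied to its memory.

**Lemma 4.** *The Hessian of $G$ has norm $O(1)$, and $G(0)-\inf G=O(T)$. If $\|\nabla G\|\le0.1$ at a point, then $u_T\ge0.4$ at that point.*

*Proof.* Apart from the quadratic and linear terms, only $O(1)$ terms depend on $z$ near a given point, and each has a bounded Hessian. Every other nonconstant term is a bounded multiple of one $\tilde\Psi(u_t)$, and these involve disjoint memories. This proves the first claim.

Next, $G(0)\le0$. For $h\ge0$ we have $0\le P_t\le1$ for all $t$, so $G\ge-O(T)$. For $h<0$ we have $P_0=h$ and $P_t=0$ for $t\ge1$, so $G\ge-O(1)$.

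For the last claim we use the following fact. If $s\in\{\pm1\}^k$ and $A\ge1$, then
$$\|b-A\nabla_b\rho(s,b)\|\le0.1\quad\Longrightarrow\quad\rho(s,b)\ge0.4.\tag{3}$$
To see this, put $a_j=\sqrt k\,s_jb_j$. The squared norm on the left equals $\frac1k\sum_j(a_j-A\varphi'(a_j))^2$. If $a_j<\frac12$, then $a_j-A\varphi'(a_j)\le-\frac12$. So at most a fraction $0.04$ of the coordinates have $a_j<\frac12$, and $\rho(s,b)=\frac1k\sum_j\varphi(a_j)\ge0.48-0.04$.

Suppose that $\|\nabla G\|\le0.1$. Call $t\in\{0,\dots,T\}$ *current* if $p_t(h)>0$. There are at most two current values. If there are two, they are consecutive and $\chi_t(h)=1$ for both.

On $[-1,1]^2$ we have $\partial_a\Gamma\ge\Psi(b)\ge0$ and $\partial_b\Gamma\ge\Psi(a)\ge0$. Consider a current $t\ge1$. Then $\chi_t(h)=1$, and $\chi_{t'}(h)=0$ for every other $t'\equiv t\pmod3$. Hence the gradients of $G$ in $x^{(t)}$ and in $y^{(t\bmod 3)}$ both have the form in (3), with $s=s_t$.

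- For the memory, $A\ge\Psi(w_t)$.
- For the register, $A\ge\Psi(u_t)$, and also $A\ge\Psi(w_{t'})$ if $t'$ is another current value.

By the choice of $B$,
$$\Big|\,\partial_hG-B+2B\sum_{t=0}^Tp_t(h)\tilde\Psi(u_t)\Big|\le B-1.\tag{4}$$
Since $\partial_hG<1$, some current $t$ has $u_t>0.3$. Then $w_t\ge0.4$, by (3) if $t\ge1$ and by convention if $t=0$. Applying (3) again gives $w_{t'}\ge0.4$ for every current $t'$, and then $u_{t'}\ge0.4$ for every current $t'$.

If $h\le T$, the sum in (4) now equals $1$, so $\partial_hG\le-1$, a contradiction. Thus $h>T$, and the only possible current value is $T$. ∎

### B.2 The components

Let $e$ be the unit vector of the coordinate $h$. For $a\in\mathbb R^k$ and $\xi\in\mathbb R^{3k+1}$, define
$$U_t(a;z)=\chi_{t-1}(h)\chi_t(h)\,\Psi(w_{t-1})\,\rho(a,y^{(t\bmod3)}),\qquad W(\xi;z)=2\chi(h)\sum_j\xi_j\,\varphi(z_j/2).$$
These functions are linear in $a$ and $\xi$ respectively. The components are
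$$f_i=G-\sum_{t=1}^TU_t(\zeta_{i,t};z)+\sum_{\ell=2}^{\ell^\star}\sum_{q=0}^T4^\ell\,W(\xi_{i,\ell,q};\,2^{-\ell}z-qe).$$
All coordinates of the vectors $\zeta_{i,t}$ and $\xi_{i,\ell,q}$ are independent $\mathcal N(0,k^{-5})$ variables, independent of the keys.

Let $\mathcal E$ be the event that all these coordinates are at most $k^{-2}$ in absolute value, and all their averages over $i$ are at most $k^{-2}/\sqrt n$ in absolute value. There are $O(nTk^2)$ conditions, each failing with probability at most $2e^{-k/2}$. For large $C_0$, therefore, $\mathbb P(\mathcal E)\ge0.99$.

**Lemma 5.** *On $\mathcal E$, each $\nabla f_i$ is $O(1)$-Lipschitz, the gradient variance is $O(H)$, and $F(0)-\inf F=O(T)$. Moreover, $\|\nabla F\|\le0.05$ implies $u_T\ge0.4$.*

*Proof.* The value, gradient and Hessian of $U_t(a;\cdot)$ have norm $O(\|a\|_\infty)$. Those of $W(\xi;\cdot)$ have norm $O(k\|\xi\|_\infty)$. Near any point, $O(1)$ values of $t$ contribute, and $O(1)$ values of $q$ contribute at each level $\ell$.

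On $\mathcal E$, level $\ell$ thus contributes $O(4^\ell/k)$ to the value, $O(2^\ell/k)$ to the gradient and $O(1/k)$ to the Hessian. There are at most $k$ levels. Hence $f_i-G$ has Hessian of norm $O(1)$ and gradient of norm $O(\sqrt H)$.

By linearity, the bounds for the average $F-G$ gain a factor $1/\sqrt n$. Since $H\le\sqrt n$, both $|F-G|$ and $\|\nabla F-\nabla G\|$ are $O(1/k)$, which is at most $0.05$ for large $C_0$. Lemma 4 gives the remaining claims. ∎

Let $L_0$ be the absolute Lipschitz constant in Lemma 5, and put $r=20L_0\varepsilon/L$. On $\mathcal E$, the functions $20\varepsilon r\,f_i(\cdot/r)$ have $L$-Lipschitz gradients, variance $O(\varepsilon^2H)$ and initial gap $O(\varepsilon^2T/L)$. For small $c_0$ they form a valid instance. Its $\varepsilon$-stationary points correspond to the points with $\|\nabla F\|\le0.05$. It therefore suffices to bound the number of queries needed to reach $u_T\ge0.4$.

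## C Lower bound

### C.1 A game in phases

Fix an algorithm for the proportional mode. After it stops, let it query its output forever.

Say that a point *hits* $s_t$ if $u_t\ge0.2$ or $w_t\ge0.2$. By Hoeffding's inequality, a point independent of $s_t$ hits it with probability at most $2e^{-k/50}$.

Let $f_i^{(t)}$ be obtained from $f_i$ by replacing $\Psi(u_{t'})$, $\tilde\Psi(u_{t'})$ and $\Psi(w_{t'})$ with $0$ for all $t'\ge t$. Two properties follow from the definitions.

**(a)** If a point hits none of $s_t,\dots,s_T$, then $f_i=f_i^{(t)}$ in a neighborhood of that point.

**(b)** The function $f_i^{(t)}$ depends on $(s_{t'},\zeta_{i,t'})_{t'\ge t}$ only through the additive term $-U_t(s_t+\zeta_{i,t};z)$.

We run the algorithm in an auxiliary game with phases $t=1,3,\dots,T-1$. At the start of phase $t$, compute
$$Q_t=\sum_{\text{earlier queries}}\frac1{(1+|h-t|)^2},$$
where $h$ is the pointer of the query. If $Q_t>H$, the phase is *skipped* and contains no query. Otherwise it proceeds as follows.

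- A query with index $i$ that does not hit $s_t$ is answered with $\nabla f_i^{(t)}$.
- A query with index $i$ that hits $s_t$ is answered with $\nabla f_i^{(t+1)}$, and ends the phase.
- In any case, the phase ends after $M$ queries.

A query with index $i$ and pointer $h$ *touches* $\xi_{i,\ell,q}$ if $|2^{-\ell}h-q|<2$. Its answer depends on no other vector $\xi$.

Let $\mathcal H_t$ be generated by the algorithm's random seed, all $s_{t'}$ and $\zeta_{i,t'}$ with $t'<t$, the indices of the queries before phase $t$, and the vectors $\xi$ that those queries touched. Up to the start of phase $t$, the game reads only these variables, one at a time, from an independent family. Given $\mathcal H_t$, all the remaining variables are therefore independent and have their original laws.

### C.2 The information in one phase

**Lemma 6.** *Given $\mathcal H_t$, if phase $t$ is not skipped, then it contains a query hitting $s_t$ with probability at most $1/100$.*

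*Proof.* All probabilities are conditional on $\mathcal H_t$. For $s\in\{\pm1\}^k\cup\{0\}$, let $\mathbb P_s$ be the law of the next $M$ rounds when every query is answered with $\nabla f_i^{(t)}$ and $s_t$ is replaced by $s$. When $s_t=s$, the queries of this experiment agree with those of the game up to and including the first hit.

Under $\mathbb P_0$, the queries do not depend on the key. By Pinsker's inequality, the probability in the lemma is thus at most
$$2Me^{-k/50}+\max_{s\in\{\pm1\}^k}\sqrt{\mathrm{KL}(\mathbb P_s,\mathbb P_0)/2}.\tag{5}$$

**Fresh noise.** For $2\le\ell\le\ell^\star$, let $q_\ell$ be an integer nearest to $2^{-\ell}t$. For each index $i$, let $\ell(i)$ be the largest $\ell$ such that $\xi_{i,\ell,q_\ell}$ is untouched at the start of the phase. Set $\ell(i)=1$ if there is no such $\ell$.

If $\ell(i)<\ell^\star$, an earlier query with index $i$ touched the corresponding vector at level $\ell(i)+1$. That query had $|h-t|\le5\cdot2^{\ell(i)}$, so $4^{-\ell(i)}\le36/(1+|h-t|)^2$. Different indices correspond to different queries. Since $Q_t\le H$ and $H^2\le n$,
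$$\frac1n\sum_{i=1}^n4^{-\ell(i)}\le\frac1H+\frac{36\,Q_t}n\le\frac{37}H.\tag{6}$$

**The key acts as a shift of the noise.** The vector $\nabla U_t(s;z)$ vanishes unless $|h-t|\le2$. It is supported on the coordinate $h$ and on the register coordinates of absolute value at most $1$.

If $|h-t|\le2$ and $\ell\ge2$, then $|2^{-\ell}h-q_\ell|\le1$. The gradient of $4^\ell W(\xi;2^{-\ell}z-q_\ell e)$ is then $2^\ell\Lambda\xi$, where $\Lambda$ is a diagonal matrix equal to $1$ on all the coordinates just listed. Consequently, at every point $z$, subtracting $\nabla U_t(s;z)$ from the answer has the same effect as the replacement
$$\xi_{i,\ell,q_\ell}\ \longrightarrow\ \xi_{i,\ell,q_\ell}-2^{-\ell}\nabla U_t(s;z).\tag{7}$$

**Bounding the divergence.** Condition on the next $M$ indices, which have the same law under $\mathbb P_s$ and $\mathbb P_0$. Call an index in this list *exposed* if it occurs more than once or has $\ell(i)=1$. We give an observer the following data.

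- For each exposed $i$, reveal $s+\zeta_{i,t}$ and all vectors $\xi_{i,\ell,q}$ at the start. This contributes $\|s\|^2k^5/2=k^6/2$ to the divergence.
- For each other $i$ in the list, reveal $\zeta_{i,t}$ and all vectors $\xi_{i,\ell,q}$ except $\xi_{i,\ell(i),q_{\ell(i)}}$ at the start. This contributes nothing. At the unique query with index $i$, reveal the shifted vector (7) with $\ell=\ell(i)$. The unshifted vector is independent of everything revealed so far, and $\|\nabla U_t(s;z)\|=O(1)$. This contributes $O(k^54^{-\ell(i)})$.

By (b) and (7), the queries and answers are functions of these data, and the functions do not depend on $s$. We apply data processing and the chain rule, and then average over the indices. The expected number of repeated indices is at most $M^2/n$. With (6), we obtain
$$\mathrm{KL}(\mathbb P_s,\mathbb P_0)=O\Big(k^6\Big(\frac MH+\frac{M^2}n\Big)\Big)=O(1/k),$$
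because $M\le H/k^7$ and $H^2\le n$. For large $C_0$, the quantity (5) is at most $1/100$. ∎

### C.3 Proof of the bound (2)

**The game is long.** The game contains at most $TM/2$ queries. For every $h$ we have $\sum_{t\in\mathbb Z}(1+|h-t|)^{-2}\le4$. Hence $\sum_tQ_t\le2TM$, and at most $2TM/H\le T/10$ phases are skipped.

By Lemma 6, the expected number of phases ended by a hit is at most $T/200$. With probability at least $0.95$, there are at most $T/10$ of them. On that event at least $0.3\,T$ phases have full length, so the game contains at least $0.3\,TM$ queries.

**The game agrees with the true oracle.** Fix $t'>t$. By (b), the queries of phase $t$ and their number are independent of $s_{t'}$. This includes the last query, since an answer involving $s_{t+1}$ ends the phase. The probability that some query of some phase $t$ hits a key $s_{t'}$ with $t'>t$ is therefore at most $T^2Me^{-k/50}\le0.01$. Outside this event, no query of the game hits $s_T$, and by (a) all answers are true gradients.

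**The main term.** Suppose the algorithm makes at most $0.3\,TM-1$ queries. With probability at least $0.94$, its run against the true oracle agrees with the game, and its output is a query of the game that does not hit $s_T$. By Lemma 5, the probability that $\mathcal E$ holds and the algorithm succeeds is then at most $0.06$.

For a correct algorithm, this probability is at least $\frac23\cdot0.99$. Hence
$$N^\star_{\rm prop}\ge0.2\,TM\ge\frac{c\,K\min\{S,\sqrt n\}}{\ln^7(nK)}.$$

If $M=0$, then $\min\{S,\sqrt n\}=O(k^7)$, and it is enough to show $N^\star_{\rm prop}=\Omega(K)$. Take identical components. By [3], a randomized algorithm with exact gradients needs $\Omega(L\Delta/\varepsilon^2)$ queries to find an $\varepsilon$-stationary point with probability above $1/2$, on some $L$-smooth function with initial gap at most $\Delta$ in sufficiently high dimension.

**The additive term.** In dimension one, take $f_i(x)=Lx^2/2+(\beta+\gamma_i)x$. Here $\beta$ is uniform on $\{\pm2\varepsilon\}$, and the $\gamma_i$ are independent $\mathcal N(0,\varepsilon^2\min\{S,n\}/100)$ variables.

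With probability at least $0.98$, we have $|\frac1n\sum_i\gamma_i|<\varepsilon$ and $\frac1n\sum_i\gamma_i^2\le\sigma^2$. The instance is then valid provided $K\ge5$, and every $\varepsilon$-stationary point has the sign of $-\beta$. A correct algorithm therefore identifies $\beta$ with probability at least $0.65$.

After $N$ queries it has seen at most $N$ of the variables $\beta+\gamma_i$. The divergence between its observations under the two values of $\beta$ is at most $800N/\min\{S,n\}$. Pinsker's inequality gives $N=\Omega(\min\{S,n\})$.

The larger of the two lower bounds is at least half their sum. This proves (2) and completes the proof of Theorem 1. ∎
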